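# Many-Body Quantum System Identification from a Single Measurement Record via Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm, SMID, that learns the Hamiltonian of $n$ interacting qubits or oscillators from one continuous weak-measurement record. The dissipation is known, while the initial state and the interaction graph are not. The system is never reset and may run under arbitrary clocked feedback. SMID replaces the likelihood by a quadratic score matching loss that can be computed from the record. For qubits with sparse few-body interactions, a record of length $\varepsilon^{-2}\log n\cdot\operatorname{polylog}(1/\varepsilon)$ determines every coefficient to within $\varepsilon$. This is optimal up to the last factor. For stable anharmonic oscillators, length $\varepsilon^{-2}\operatorname{polylog}(n/\varepsilon)$ suffices.

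## 1 Introduction

A quantum device under weak continuous measurement emits a noisy classical signal, called its *record*. Inferring the Hamiltonian from this signal is the quantum form of system identification. The problem goes back to Mabuchi [3] and is surveyed in [4]. Its theory covers ergodic systems of fixed dimension in the long-time limit [5], as well as linear systems [6]. That theory leaves open how the cost grows with the number of interacting particles:

<p align="center"><em>Can an interacting many-body Hamiltonian be learned from a single measurement record in polynomial time?</em></p>

The standard estimators use the likelihood [3, 7]. The likelihood of a record is the trace of an unnormalized conditional state, so one evaluation for $n$ qubits propagates a $2^n\times2^n$ matrix. Fitting correlation functions of the record [9] is cheaper, but still requires solving a many-body master equation inside a nonconvex optimization. There is also a statistical difficulty. The state is hidden, and feedback may steer it in any way, so neither stationarity nor mixing is available.

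Li et al. [1] met a similar pair of obstacles in reinforcement learning with exponential family transitions. They used score matching [2], in which an integration by parts replaces the likelihood by a quadratic loss with no normalizing constant. They observed that the error of this loss is a martingale, so adaptive data collection does no harm. We carry this idea over to monitored quantum systems and answer the question affirmatively.

Our contributions are the following.

- We derive a score matching loss for the Hamiltonian (Theorem 1) and show that it can be estimated from a single closed-loop record (Theorem 2).
- We show that measurement back-action makes the loss well conditioned under every feedback policy (Lemma 2). No excitation assumption is needed.
- We obtain a polynomial-time algorithm with nearly optimal record length (Theorem 3 and Proposition 2). For mechanical oscillators, recording positions alone suffices (Theorem 4).

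To our knowledge, these are the first guarantees for single-record identification of interacting systems in which record length and running time are both polynomial in $n$. Section 5 compares estimators, and Appendix A discusses earlier work and the ideas we borrow.

**Notation.** We write $\mathrm i=\sqrt{-1}$, $A\circ B=\frac12(AB+BA)$, and $\mathcal D[c]A=c^\dagger Ac-(c^\dagger c)\circ A$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The letter $C$ denotes a positive constant that depends only on the parameters $k,\Lambda$ below and may change from line to line.

## 2 Problem statement

There are $n$ sites, each with a few *basic observables* $\xi_i$.

- For **qubits**, these are the Pauli operators $X_j,Y_j,Z_j$. A *monomial* $\xi^a$ is a Pauli string, and its degree $|a|$ is its weight.
- For **oscillators**, they are $x_j,p_j$, with $[x_j,p_j]=\mathrm i$. A monomial is a fully symmetrized (Weyl-ordered) product. We put $a_j=(x_j+\mathrm ip_j)/\sqrt2$ and $N_j=a_j^\dagger a_j$.

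Let $M_iA=\xi_i\circ A$. In both cases, a monomial of degree $r$ has the form $M_{i_1}\cdots M_{i_r}1$. For a polynomial $f=\sum_af_a\xi^a$, set $|f|_1=\sum_a|f_a|$. Hermitian polynomials have real coefficients, and $f^2$ denotes the operator square.

A Hermitian polynomial is *$(k,\Lambda)$-local* if its degree is at most $k$ and, for each site, the coefficients of the monomials involving that site have absolute sum at most $\Lambda$. It is *$s$-sparse* if each site occurs in at most $s$ monomials.

### 2.1 Monitored dynamics with feedback

We measure time in clock cycles of the controller. The record has integer length $T$, and $(\mathcal F_t)$ is the underlying filtration.

**Definition 1** (Monitored system, cf. [10]). The unknown Hamiltonian $H$ is $(k,\Lambda)$-local and $s$-sparse. At each integer time $m$, the controller announces an arbitrary $\mathcal F_m$-measurable $(k,\Lambda)$-local control Hamiltonian $K_m$. On $[m,m+1)$ the generator is

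$$L_m=\mathrm i[H,\cdot\,]+\mathcal K_m,\qquad \mathcal K_m=\mathrm i[K_m,\cdot\,]+\sum_i\nu_i\mathcal D[\xi_i]+\sum_c\mathcal D[c].$$

The rates $\nu_i\in[0,\Lambda]$ and the finitely many additional jump operators $c$ are known. Each $c$ is a polynomial of degree at most $k$, and those acting on any one site satisfy $\sum|c|_1^2\le\Lambda$.

The record $Y$ and the conditional expectations $\rho_t(A)=\operatorname{tr}(\rho_tA)$ satisfy, for every Hermitian polynomial $A$,

$$dY_i=\rho_t(\xi_i)\,dt+\sigma\,dW_i,\tag{1}$$

$$d\rho_t(A)=\rho_t(L_mA)\,dt+\sigma^{-1}\sum_i\big(\rho_t(M_iA)-\rho_t(\xi_i)\rho_t(A)\big)\,dW_i.\tag{2}$$

Here $i$ ranges over the recorded observables, the $W_i$ are independent $(\mathcal F_t)$-Brownian motions, and $0<\sigma\le\Lambda$. Every recorded observable has $\nu_i\ge1/(4\sigma^2)$.

Equation (2) is the usual stochastic master equation in weak form. The last inequality says that detector efficiency is at most one. All basic observables are recorded, except in Theorem 4.

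The learner sees $Y$ and the controls. It must estimate every nonconstant coefficient of $H$ to within $\varepsilon$. It does not know $\rho_0$ or which monomials occur in $H$.

### 2.2 Relationship to classical dynamical systems

The Hamiltonian contributes the drift

$$F_i=\mathrm i[H,\xi_i]$$

to $\xi_i$. This is a polynomial with at most $s$ terms, degree at most $k$, and $|F_i|_1\le C$.

For each nonconstant monomial $\xi^a$, there is an $i$ with $\mathrm i[\xi^a,\xi_i]=\lambda\xi^{a'}$ and $|\lambda|\ge1$. For fixed $i$, distinct such $a$ give distinct $a'$. It therefore suffices to estimate every $F_i$ to within $\varepsilon$ in $|\cdot|_1$.

The drift is linear in the unknown parameters, as in the nonlinear dynamical systems treated in [1]. Here, however, the features do not commute and are not observed.

## 3 Hamiltonian estimation via score matching

### 3.1 The score matching loss

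For a density $q$ on the line, integration by parts gives

$$\tfrac12\mathbb E\big(f-(\log q)'\big)^2=\mathbb E\big[\tfrac12f^2+f'\big]+\text{const}.$$

The right side no longer contains the unknown score [2]. We seek the same cancellation for the unknown drift.

Let $\omega(u)=4\sin^2(2\pi u)$ on $[0,\frac12]$, and let $\omega=0$ elsewhere. Then $\int\omega=1$ and $|\omega'|\le8\pi\sqrt\omega$. For $\mathcal F_m$-measurable polynomials $A_m$ with bounded coefficients, define

$$\Pi_m(A_m)=\mathbb E\Big[\int_m^{m+1}\omega(t-m)\rho_t(A_m)\,dt\,\Big|\,\mathcal F_m\Big],\qquad \Pi(A)=\frac1T\sum_{m=0}^{T-1}\Pi_m(A_m).$$

We drop the index $m$ from $L_m$ and $\mathcal K_m$ when it is clear. On time-independent polynomials, $\Pi$ is a random positive functional with $\Pi(1)=1$. Thus $\|f\|=\Pi(f^2)^{1/2}$ is a seminorm on Hermitian polynomials.

The **score matching loss** is

$$J_i(f)=\Pi\Big(\tfrac12f^2+M_iLf-LM_if+[\mathcal K,M_i]f\Big).$$

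The third term is a total time derivative, and the fourth corrects for the known part of the dynamics. For a classical particle of unit mass at unit temperature, with $\xi_i=p$ and $f=f(x)$, the first two terms become $\mathbb E[\frac12f^2+p^2f']=\mathbb E[\frac12f^2+f']$.

**Theorem 1.** *For Hermitian $f$ of degree at most $k$,*

$$J_i(f)=\tfrac12\|f-F_i\|^2-\tfrac12\|F_i\|^2=\tfrac12f^\top Gf-b_i^\top f,$$

*where polynomials are identified with coefficient vectors and*

$$G_{ab}=\Pi(\xi^a\circ\xi^b),\qquad b_{i,a}=\Pi\big(LM_i\xi^a-M_iL\xi^a-[\mathcal K,M_i]\xi^a\big).$$

*In particular, $G\succeq0$ and $GF_i=b_i$.*

The proof is in Appendix B.1.

### 3.2 Reading the loss off the record

Although $L$ is unknown, its action appears in the record as a time derivative. A *word* is a sequence

$$w=(e_0,i_1,e_1,\dots,e_{r-1},i_r),\qquad r\le4k,\quad e_l\in\{0,1,2\},$$

in which each $i_l$ is a recorded index. It represents the polynomial

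$$A_w=L^{e_0}M_{i_1}L^{e_1}\cdots L^{e_{r-1}}M_{i_r}1.$$

By Lemma 3, every entry of $G$ and $b_i$ has the form $\Pi(\sum_wc_{m,w}A_w)$. The coefficients $c_{m,w}$ are known at time $m$ and have absolute sum at most $C$.

Fix an even integer $\ell\ge24k$ and a bandwidth $h=\ell^{-C_1}$, where $C_1$ is a large constant. Let $P_q$ be the orthonormal Legendre polynomials on $[0,1]$, and put

$$\chi_e(v)=h^{-e-1}\sum_{q<\ell}P_q^{(e)}(0)P_q(v/h)\,\mathbf 1_{[0,h]}(v).$$

Then $\int\chi_eQ=Q^{(e)}(0)$ for every polynomial $Q$ of degree below $\ell$. The bound $|P_q|\le\sqrt{2q+1}$ and Markov's derivative inequality give $|\chi_e|\le(2\ell^2/h)^3$ for $e\le2$.

Our estimate of $\Pi_m(A_w)$ is the iterated Itô integral

$$S_m(w)=(-1)^{e_0}\!\!\int_{m<t_1<\dots<t_r<m+1}\!\!\omega^{(e_0)}(t_1-m)\prod_{l=1}^{r-1}\chi_{e_l}(t_{l+1}-t_l)\;dY_{i_1}(t_1)\cdots dY_{i_r}(t_r).\tag{3}$$

For the empty word, $A_w=1$ and $S_m(w)=1$.

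### 3.3 Concentration guarantee

Qubits require no further assumption. Oscillators can gain unbounded energy, so for them we require the closed loop to be stable.

**Assumption 1** (Stability, oscillators only). For all $j$, all $t\le T$ and all integers $r\ge1$,

$$\mathbb E\,\rho_t\big((1+N_j)^r\big)\le(2r)^{\Lambda r}.$$

The following sufficient condition is proved in Appendix E.

**Proposition 1.** *Suppose that:*

- *the controls have degree one;*
- *each mode has a jump operator $\sqrt{\kappa_j}\,a_j^q$ with $\kappa_j\ge1/\Lambda$, and any other additional jumps are multiples of the $a_j$;*
- *$H=H_0+H_1$, where $H_0$ commutes with every $N_j$ and $H_1$ is $(2q-1,\Lambda)$-local.*

*Consider a solution of (2) whose expected moments are locally bounded in time. If it satisfies Assumption 1 at $t=0$, then it does so at all times, with $\Lambda$ replaced by $C$.*

The case $q=1$ covers driven Kerr and cross-Kerr networks with ordinary loss. The case $q=2$ covers Bose–Hubbard models with two-photon loss. The case $q=k$ covers every $H$.

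**Theorem 2.** *Let $\eta,\delta\in(0,\frac12)$. Let $c_{m,w}$ be $\mathcal F_m$-measurable with $\sum_w|c_{m,w}|\le1$, and set*

$$A_m=\sum_wc_{m,w}A_w,\qquad \widehat A_m=\sum_wc_{m,w}S_m(w).$$

*In each case below, the average of the $\widehat A_m$ is within $\eta$ of $\Pi(A)$ with probability at least $1-\delta$.*

*(a) Qubits: $\ell\ge C\log(1/\eta)$ and $T\ge\ell^C\eta^{-2}\log(1/\delta)$. Each $\widehat A_m$ is first clipped at $\pm4\ell^{C_2}/\eta$, for a suitable constant $C_2$.*

*(b) Oscillators under Assumption 1: $\ell\ge C\log(n/(\eta\delta))$ and $T\ge\ell^C\eta^{-2}$.*

*The same holds if (3) is replaced by a sum over a grid of mesh $\eta^2/\ell^C$.*

The proof is in Appendix B.2. As in [1], we compare the data with their conditional expectations. The functional $\Pi$ need not converge as $T$ grows.

## 4 Algorithm and main result

### 4.1 Algorithm specification

SMID finds a sparse approximate stationary point of each empirical loss. It penalizes high-degree monomials more heavily, because many small high-degree terms can imitate one low-degree term.

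For qubits, take $\ell$ of order $\log(s/\varepsilon)$ and $\mu=1$. For oscillators, take $\ell$ of order $\log(n/(\varepsilon\delta))$ and $\mu=\ell^C$. Put $R=Cs\mu$, $\eta=\varepsilon/R^C$ and $\tau=C\eta$, with the constants determined in Appendix C.

> **Algorithm 1: Score Matching Identification (SMID)**
>
> 1. **Observe** the record and the controls on $[0,T]$.
> 2. **Estimate** $G$ and each $b_i$ entrywise by Theorem 2, obtaining $\widehat G$ and $\widehat b_i$.
> 3. **Solve**, for each $i$, the linear program
> $$\widehat F_i\in\arg\min_f\Big\{\sum_{|a|\le k}R^{|a|}|f_a|\ :\ |\widehat Gf-\widehat b_i|_\infty\le\tau\Big\}.$$
> 4. **Read** the coefficients of $H$ from the $\widehat F_i$ as in Section 2.2.

### 4.2 Computational complexity

There are $n^{O(k)}$ words. On a grid, (3) is computed by alternately multiplying by the increments of the record and convolving with a kernel. Step 3 consists of at most $3n$ linear programs of size $n^{O(k)}$. The total running time is $n^{O(k)}\operatorname{poly}(T)$. The algorithm never represents a quantum state or simulates the dynamics.

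### 4.3 Identification guarantee

**Theorem 3.** *Let $\varepsilon,\delta\in(0,\frac12)$. For every initial state and every feedback policy in Definition 1, SMID estimates all nonconstant coefficients of $H$ to within $\varepsilon$, with probability at least $1-\delta$, provided that*

$$T\ge\frac{\big(2s\log(e/\varepsilon)\big)^C\log(n/\delta)}{\varepsilon^2}\qquad\text{for qubits},$$

$$T\ge\frac{\big(2s\log(en/(\varepsilon\delta))\big)^C}{\varepsilon^2}\qquad\text{for oscillators satisfying Assumption 1}.$$

The proof is in Appendix C. If the nonzero coefficients exceed $2\varepsilon$ in absolute value, thresholding recovers the interaction graph. Since $s\le(3n+1)^k$ always holds, the cost stays polynomial without any sparsity.

Some richness of the recorded observables is necessary. For example, with only the $Z_j$ recorded, no controls and no other dissipation, rotating $H$ and $\rho_0$ about the $Z$ axes leaves the law of the record unchanged. For mechanical systems, however, one observable per site is enough.

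**Theorem 4.** *Consider oscillators with $H=\frac12\sum_jp_j^2+V(x)$, controls depending only on $x$, and additional jumps $\sqrt{\kappa_j}\,a_j$. Suppose that only the $x_j$ are recorded. Under Assumption 1, $V$ can be learned with the record length and running time of the oscillator case of Theorem 3.*

Finally, the qubit bound is optimal in $n$, and optimal in $\varepsilon$ up to logarithms.

**Proposition 2.** *Take $n\ge8$ qubits with $\sigma=\nu_i=1$, and let $\varepsilon\le\frac13$. Any learner that succeeds with probability $\frac23$ needs $T\ge(\log n)/(18\varepsilon^2)$. This holds even if it chooses the initial state and the controls.*

## 5 Score matching vs other estimators

**Likelihood and correlation fitting.** These methods [3, 7, 9] allow more general detectors and unknown dissipation, and may be preferable for a few qubits. Their direct implementations have cost exponential in $n$. SMID also uses correlations of the record, but selects combinations that satisfy linear equations in $H$.

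**Least squares.** The obvious regression correlates a derivative of the signal with earlier features. For oscillators, its normal matrix has entries $\Pi(\xi^{a+b})$. These are moments of a Wigner function, and such matrices can be indefinite [22].

For example, in the one-photon state, $u=x^2+p^2$ has Wigner moments $(2j+1)\,j!$. The Wigner average of $(u^2-12u+26)^2$ is therefore $-28$. Integration by parts moves the derivative onto the features and produces the positive semidefinite matrix $G$.

**Steady-state equations.** The method of [11] solves $\operatorname{tr}(\rho LA)=0$ for the parameters, and its error depends on a singular value that has no general lower bound. For uncontrolled monitored qubits with no additional jumps, the steady state is maximally mixed. Those equations then hold for every $H$. The two-time term $M_iLf$ in our loss retains the missing information.

## 6 Conclusion

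One weak-measurement record suffices to learn a many-body Hamiltonian efficiently, even under feedback. Score matching removes the likelihood, martingale arguments handle the adaptivity, and back-action provides the excitation. Several questions remain.

- *Unknown dissipation.* Our identity uses the Leibniz rule for commutators. Learning general jump operators would require further equations.
- *Other detectors and controllers.* We do not treat photon counting or feedback that changes within a clock cycle.
- *Constants.* Our exponents grow exponentially with $k$, and we have not tested SMID numerically.

## A Related work

The closest work is that of Guilmin, Rouchon and Tilloy [9], who fit parameters to correlation functions of the record. The expression of these correlations through alternating Jordan products and time evolutions is known [8, 10]. Lemma 1 is a quantitative form of it that needs only single-time moment bounds.

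Efficient many-body Hamiltonian learning has been developed in other access models. Protocols based on dynamics repeatedly prepare and measure chosen states [12–15]. With coherent control, they can reach total time of order $1/\varepsilon$ [13, 14], which Proposition 2 excludes here. Other protocols consume independent Gibbs states [16, 17]. Recent quantum versions of score matching [18, 19] also work with Gibbs states.

We borrow several further ideas. Derivative estimation by polynomial approximation is used for Hamiltonian learning in [12], and stabilization by multiphoton loss in [15]. Moment conditions built from a Markov generator appear in [20]. Step 3 is a weighted Dantzig selector [21]. The operator inequality in Lemma 2 comes from Lindblad's dissipation function [23].

## B Score matching details

For qubits, all $L^p$ norms on the cycle $[m,m+1]$ are taken conditionally on $\mathcal F_m$, and the bounds hold almost surely. For oscillators they are unconditional. By Lemmas 4 and 5, every stochastic integral against $W$ below is a true martingale.

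### B.1 Proof of Theorem 1

The map $L-\mathcal K=\mathrm i[H,\cdot\,]$ obeys the Leibniz rule, so

$$(L-\mathcal K)(\xi_i\circ f)=F_i\circ f+\xi_i\circ(L-\mathcal K)f.$$

Rearranging gives

$$F_i\circ f=LM_if-M_iLf-[\mathcal K,M_i]f.$$

Hence $J_i(f)=\frac12\Pi(f^2)-\Pi(F_i\circ f)$. Completing the square gives the first formula. Taking $f=\xi^a$ in the preceding display gives $b_i=GF_i$ and the second formula. ∎

### B.2 Proof of Theorem 2

Fix $m$, write $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal F_m]$, and let time integrals run over $[m,m+1]$. By linearity, (2) holds on this interval for polynomials with bounded $\mathcal F_m$-measurable coefficients.

Both $\omega$ and $\omega'$ are Lipschitz and vanish at the endpoints. The product rule therefore gives

$$\Pi_m(L^eA)=(-1)^e\,\mathbb E_m\int\omega^{(e)}(t-m)\rho_t(A)\,dt,\qquad e=0,1,2.\tag{4}$$

**Lemma 1.** *If $C_1$ is large enough, every word satisfies*

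$$\|S_m(w)\|_\ell\le\ell^C,\qquad \big\|\mathbb E_mS_m(w)-\Pi_m(A_w)\big\|_\ell\le e^{-\ell}.$$

*Proof.* The first bound follows from Lemma 5 and the bound on $\chi_e$.

For the second, define

$$Z_1(t)=(-1)^{e_0}\omega^{(e_0)}(t-m),\qquad Z_{l+1}(t)=\int_m^t\chi_{e_l}(t-u)Z_l(u)\,dY_{i_l}(u),$$

and let $\Psi_l(A)=\mathbb E_m\int Z_l(t)\rho_t(A)\,dt$. Since $S_m(w)=\int Z_r\,dY_{i_r}$, equation (1) gives $\mathbb E_mS_m(w)=\Psi_r(M_{i_r}1)$. We relate $\Psi_{l+1}$ to $\Psi_l$.

Write $i=i_l$ and $e=e_l$. Set $\chi^{[0]}=\chi_e$ and $\chi^{[q]}(v)=\int_v^\infty\chi^{[q-1]}$ for $v\ge0$. These functions vanish beyond $h$, and

$$\chi^{[q]}(0)=\int\chi_e(v)\frac{v^{q-1}}{(q-1)!}\,dv=\mathbf 1\{q=e+1\}\quad(1\le q\le\ell),\qquad |\chi^{[\ell]}|\le h^\ell\sup|\chi_e|.$$

Let $U_q(t)=\int_m^t\chi^{[q]}(t-u)Z_l(u)\,dY_i(u)$, so that $U_0=Z_{l+1}$. The process $Z_l$ vanishes after time $m+\frac12+(l-1)h$. As $h\le1/(8k)$, we have $U_q(m)=U_q(m+1)=0$. For $q\ge1$, the stochastic Fubini theorem gives

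$$dU_q=\chi^{[q]}(0)Z_l\,dY_i-U_{q-1}\,dt.$$

Apply Itô's product rule to $U_q\,\rho_t(B)$. The term $\rho_t(\xi_i)\rho_t(B)$ from the drift of $Y_i$ cancels against the quadratic covariation with (2). The remaining drift is

$$U_q\rho_t(LB)-U_{q-1}\rho_t(B)+\chi^{[q]}(0)Z_l\,\rho_t(M_iB).$$

Its integral has conditional expectation zero. Take $B=L^{q-1}A$ and sum over $q=1,\dots,\ell$. The sum telescopes to

$$\Psi_{l+1}(A)=\Psi_l(M_{i_l}L^{e_l}A)+\mathbb E_m\int U_\ell(t)\,\rho_t(L^\ell A)\,dt.\tag{5}$$

Applying (5) for $l=r-1,\dots,1$ and then (4) yields $\Pi_m(A_w)$ plus $r-1$ remainders.

In each remainder, $A$ has degree and coefficient norm at most $C$. By Lemma 3, $L^\ell A$ has degree at most $C\ell$ and coefficient norm at most $\ell^{C\ell}$. Lemmas 4 and 5 give

$$\|\rho_t(L^\ell A)\|_{2\ell}\le\ell^{C\ell},\qquad \|U_\ell(t)\|_{2\ell}\le\ell^Ch^\ell(2\ell^2/h)^{12k},$$

with $C$ independent of $C_1$. Since $\ell\ge24k$, Hölder's inequality bounds the total remainder in $L^\ell$ by $\ell^{C\ell}h^{\ell/2}$. This is at most $e^{-\ell}$ for large $C_1$. ∎

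*Discretization.* Take a grid of mesh $\zeta$. Replace the kernel in (3) by its value at the left corner of each cell, and by zero on cells where two times share a grid interval. The resulting integral is a finite sum of products of record increments.

The kernel is bounded by $\ell^C$, and is $\ell^C$-Lipschitz away from at most $C$ hyperplanes. The cells meeting those hyperplanes have total volume at most $C\zeta$. The kernel thus changes by at most $\ell^C\sqrt\zeta$ in $L^2$. By Lemma 5, Lemma 1 continues to hold with bias

$$\beta=e^{-\ell}+\ell^C\sqrt\zeta.$$

Our choices of $\ell$ and $\zeta$ make $\beta\le\eta/20$.

*Proof of (a).* Almost surely, $\widehat A_m$ has conditional bias at most $\beta$ and conditional second moment at most $v=\ell^{C_2}$. Clipping at $4v/\eta$ adds bias at most $\eta/4$.

The centered clipped variables are martingale differences bounded by $8v/\eta$, with conditional variance at most $v$. By Freedman's inequality, their average exceeds $\eta/2$ in absolute value with probability at most $2\exp(-T\eta^2/(19v))\le\delta$.

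*Proof of (b).* There are at most $e^\ell$ words, so a maximum over words costs a factor at most $e$ in $L^\ell$. Hence

$$\|\widehat A_m\|_\ell\le\ell^C,\qquad \|\mathbb E_m\widehat A_m-\Pi_m(A_m)\|_\ell\le e\beta.$$

Burkholder's inequality, applied to the martingale differences $\widehat A_m-\mathbb E_m\widehat A_m$, gives

$$\Big\|\frac1T\sum_m\widehat A_m-\Pi(A)\Big\|_\ell\le\frac{\ell^C}{\sqrt T}+e\beta\le\frac\eta e.$$

Markov's inequality bounds the failure probability by $e^{-\ell}\le\delta$. ∎

## C Identification guarantee proof

### C.1 Preliminary lemma

Define

$$\mu_*=\frac1T\sum_m\mathbb E_m\int_m^{m+1}\max_{|a|\le6k}|\rho_t(\xi^a)|\,dt\ \ge1.$$

For qubits, $\mu_*=1$. For oscillators, Lemma 4 and Markov's inequality give $\mu_*\le\mu=\ell^C$ with probability at least $1-e^{-\ell}$.

**Lemma 2** (Excitation by back-action). *Almost surely, for all Hermitian $f$ of degree at most $k$, all $a$ and all $u\in(0,1]$,*

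$$|f_a|\le C\mu_*\Big(u^{-4^k}\|f\|+u|f|_1+\sum_{|b|>|a|}|f_b|\Big).$$

*Proof.* Let $\nabla_if=\mathrm i[\xi_i,f]$. This map does not increase the degree, and $|\nabla_if|_1\le2k|f|_1$.

*Step 1: one commutator.* Direct expansion gives

$$\mathcal D[c](f^2)-2f\circ\mathcal D[c]f=[f,c]^\dagger[f,c].$$

The corresponding expression for a Hamiltonian term is zero. Keeping only the contribution of $\nu_i\mathcal D[\xi_i]$, we obtain

$$\nu_i\|\nabla_if\|^2\le\Pi\big(L(f^2)\big)-2\Pi(f\circ Lf).$$

By (4), the bound $|\omega'|\le8\pi\sqrt\omega$ and Cauchy–Schwarz,

$$\big|\Pi(L(f^2))\big|\le8\pi\|f\|\Big(\frac1T\sum_m\mathbb E_m\int\rho_t(f^2)\,dt\Big)^{1/2}.$$

Also $|\Pi(f\circ Lf)|\le\|f\|\,\Pi((Lf)^2)^{1/2}$. By Lemma 3, both $f^2$ and $(Lf)^2$ have degree at most $6k$ and coefficient norm at most $C|f|_1^2$. Since $\nu_i\ge1/(4\Lambda^2)$, it follows that

$$\|\nabla_if\|^2\le C\mu_*\|f\|\,|f|_1.\tag{6}$$

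This holds almost surely for all $f$ with rational coefficients, and hence for all $f$ by continuity.

*Step 2: repeated commutators.* Let $f\ne0$ and $y=\|f\|/|f|_1$. Induction on (6) gives, for $r\le2k$,

$$\|\nabla_{i_1}\cdots\nabla_{i_r}f\|\le C\mu_*|f|_1\,y^{2^{-r}}\le C\mu_*\big(u|f|_1+u^{-4^k}\|f\|\big).\tag{7}$$

For the last inequality, separate the cases $y\le u^{2^r}$ and $y>u^{2^r}$.

*Step 3: isolating a coefficient.* For oscillators, $\mathrm i[p_j,\cdot\,]=\partial_{x_j}$ and $\mathrm i[x_j,\cdot\,]=-\partial_{p_j}$ on Weyl-ordered polynomials. Take $E_a=\partial^a/a!$ and $O_a=1$.

For qubits, the map $\frac18(\nabla_{X_j}^2-\nabla_{Y_j}^2-\nabla_{Z_j}^2)$ keeps the strings with $X$ at site $j$ and kills all others. There are analogous maps for $Y$ and $Z$. Let $E_a$ be the product of these maps over the letters of $\xi^a$, and take $O_a=\xi^a$.

In both cases, $E_a$ is a bounded linear combination of the maps in (7), and

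$$E_af=f_aO_a+\sum_{|b|>|a|}f_b\,E_a\xi^b.$$

Here $O_a^2=1$, so $\|O_a\|=1$, while $\|E_a\xi^b\|\le C\mu_*$. The triangle inequality and (7) finish the proof. ∎

### C.2 Proof of Theorem 3

Apply Theorem 2 to each of the $n^{O(k)}$ entries and take a union bound. With probability at least $1-\delta$, all entries of $\widehat G-G$ and $\widehat b_i-b_i$ are at most $C\eta$ in absolute value, and $\mu_*\le\mu$. We work on this event.

Since $GF_i=b_i$ and $|F_i|_1\le C$, the vector $F_i$ is feasible for a suitable $\tau=C\eta$. Put

$$\Delta=\widehat F_i-F_i,\qquad |\Delta|_R=\sum_aR^{|a|}|\Delta_a|,\qquad z=\max_aR^{|a|}|\Delta_a|.$$

By optimality of $\widehat F_i$, the weighted mass of $\Delta$ outside the support of $F_i$ is at most its weighted mass on that support. Therefore

$$|\Delta|_1\le|\Delta|_R\le2sz.$$

Apply Lemma 2 to $\Delta$ with $u=R^{-k-1}$, multiply by $R^{|a|}$, and maximize over $a$:

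$$z\le C\mu\Big(R^{k+(k+1)4^k}\|\Delta\|+\frac2R|\Delta|_R\Big).$$

Choose $R=8Cs\mu$, with $C\ge1$ the constant in this display. The second term is then at most $z/2$, so $|\Delta|_1\le R^{C_3}\|\Delta\|$ for a constant $C_3$. Consequently,

$$|\Delta|_1^2\le R^{2C_3}\Delta^\top G\Delta\le R^{2C_3}|\Delta|_1\,|G\Delta|_\infty.$$

Both $F_i$ and $\widehat F_i$ are feasible, so $|G\Delta|_\infty\le2\tau+C\eta|\Delta|_1$. Thus

$$|\Delta|_1\le CR^{2C_3}\eta\,(1+|\Delta|_1).$$

Taking $\eta=\varepsilon/R^C$ with a sufficiently large exponent gives $|\Delta|_1\le\varepsilon$. Section 2.2 turns this into the claim about $H$.

Finally, $\log(1/\eta)=\log(1/\varepsilon)+O(\log(2s\mu))$, and we may assume $s\le(3n+1)^k$. So the values of $\ell$ in Section 4.1, with a large enough leading constant, meet the requirements of Theorem 2. The conditions on $T$ in that theorem become the stated bounds. ∎

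### C.3 Proof of Theorem 4

Use only the position monomials $x^a$ as regressors, with targets $F_j=-\partial_jV$. The generator satisfies

$$(L+\kappa_j/2)x_j=p_j,\qquad (L+\kappa_j/2)p_j=F_j-\partial_jK_m.$$

Let $M^a$ be the product of the maps $M_i$ over the letters of $x^a$. Then

$$G_{ab}=\Pi(x^{a+b}),\qquad (GF_j)_a=\Pi\big(M^a(L+\kappa_j/2)^2x_j+x^a\partial_jK_m\big).$$

Both expressions are bounded combinations of words in recorded indices. Theorem 2 therefore estimates them.

For excitation, we use the canonical commutation relation. Let $f=f(x)$ and $g=\partial_jf$. Since $f$ and $g$ commute,

$$g^2=\mathrm i\,(p_jgf-fgp_j)-f\,\partial_jg.$$

Cauchy–Schwarz gives

$$\|g\|^2\le\|f\|\Big(2\Pi(p_jg^2p_j)^{1/2}+\|\partial_jg\|\Big)\le C\mu_*\|f\|\,|f|_1.$$

This is (6) for position derivatives, which are the only ones needed to isolate the coefficients of $f$. The rest of Lemma 2 and all of Appendix C.2 apply unchanged. ∎

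## D Proof of Proposition 2

Take no additional jumps and $H_\theta=\sum_j\theta_jZ_j$. Fix the initial state and the feedback policy.

We use the standard linear form of (2) in finite dimensions [10]. Relative to the law of $\sigma W$, the record has density $\tilde\rho_T(1)$, where $\tilde\rho_0=\rho_0$ and

$$d\tilde\rho_t(A)=\tilde\rho_t(LA)\,dt+\sigma^{-2}\sum_i\tilde\rho_t(M_iA)\,dY_i.$$

Remove $\mathrm i[H_\theta,\cdot\,]+\frac34\sum_j\mathcal D[Z_j]$ from $L$. In its place add the Stratonovich term

$$\sum_j\tilde\rho_t(\mathrm i[Z_j,A])\,d\gamma_j,\qquad \gamma_j(t)=\theta_jt+\tfrac{\sqrt3}{2}B_j(t),$$

where the $B_j$ are new independent Brownian motions. The remaining rates are at least $\frac14$, so this is still a valid monitored system. It defines a Markov kernel from $\gamma$ to $Y$ that does not depend on $\theta$.

Averaging the new linear equation over $B$ recovers the original one. The law $\mathbb P_\theta$ of the record is therefore the image of the law of $\gamma$ under that kernel. Data processing and the Cameron–Martin formula give

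$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0)\le\tfrac23T|\theta|_2^2.$$

Now choose $j$ uniformly and set $H=3\varepsilon Z_j$. An $\varepsilon$-accurate estimate identifies $j$, while the mutual information between $j$ and the record is at most $6\varepsilon^2T$. Fano's inequality gives

$$6\varepsilon^2T\ge\tfrac23\log n-\log2\ge\tfrac13\log n.\qquad∎$$

## E Technical results

**Lemma 3.** *If $A$ has degree at most $D$, then $LA$ and $\mathcal KA$ have degree at most $D+2k$ and coefficient norm at most $(D+2)^C|A|_1$. If $A$ and $B$ have degree at most $6k$, then $|AB|_1\le C|A|_1|B|_1$.*

*Proof.* Multiplying a polynomial of degree $D$ by $\xi_i$, on either side, raises its degree by at most one and its norm by a factor of at most $D+1$. For qubits this is because strings are permuted up to phases. For oscillators, write $\xi_iA=M_iA+\frac12[\xi_i,A]$. The first term appends a letter and the second differentiates.

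Every monomial is an average of ordered products of basic observables, which gives the product bound. A monomial of degree $D$ involves at most $D$ sites. Only terms of the generator that act on those sites contribute, and their total weight is at most $CD$. Each involves at most $2k$ multiplications. ∎

**Lemma 4.** *For $D\ge1$ and even $p\ge\ell$,*

$$\Big\|\max_{|a|\le D}|\rho_t(\xi^a)|\Big\|_p\le(Dp)^{CD}.$$

*For oscillators this uses Assumption 1 and $\ell\ge\log(2n+1)$.*

*Proof.* For qubits, the left side is one.

For oscillators, let $Q=x_j\cos\phi+p_j\sin\phi$. Expanding $Q^r$ in ladder operators gives $\rho_t(Q^{2r})\le2^r\rho_t((N_j+r)^r)$. Hence $\mathbb E\rho_t(Q^{2r})\le(2r)^{Cr}$.

By polarization, a monomial with letters $i_1,\dots,i_d$ is $1/d!$ times an average of operators $\pm Q_\epsilon^d$, where $Q_\epsilon=\sum_l\epsilon_l\xi_{i_l}$ and $\epsilon_l=\pm1$. Each $Q_\epsilon$ is a combination, with total weight at most $d$, of commuting quadratures on distinct modes. Jensen's and Minkowski's inequalities for their joint spectral measure give

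$$\mathbb E|\rho_t(Q_\epsilon^d)|^p\le\mathbb E\rho_t(Q_\epsilon^{dp})\le(dp)^{Cdp}.$$

There are at most $(2n+1)^D$ monomials, so the maximum costs a factor of at most $(2n+1)^{D/p}\le e^D$. ∎

**Lemma 5.** *Let $I(\phi)$ be an iterated Itô integral of the record over one cycle, of order at most $4k$, with deterministic kernel $\phi$. For even $p\ge\ell$, we have $\|I(\phi)\|_p\le p^C\|\phi\|_{L^2}$.*

*Proof.* Let $Z$ be predictable and split $dY_i$ according to (1). Apply Hölder's inequality and Lemma 4 to the drift, and the Burkholder–Davis–Gundy inequality to the noise. Together with Minkowski's inequality, this gives

$$\Big\|\int Z\,dY_i\Big\|_p\le p^C\Big(\int\|Z(t)\|_{2p}^2\,dt\Big)^{1/2}.$$

Iterate at most $4k$ times. ∎

**Proof of Proposition 1.** Put $\varphi_j=(1+N_j)^r$ and $\psi_j=(1+N_j)^{r+q-1}$. For fixed $C',\alpha>0$ and all $N\ge0$,

$$(C'+N)^{r+q-3/2}+r(C'+N)^{r-1}\le\alpha(1+N)^{r+q-1}+(2r)^{Cr}.\tag{8}$$

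To check this, separate the cases $N\ge C''r$ and $N<C''r$ for a large constant $C''$. The same split shows that $q$-photon loss satisfies

$$\kappa_j\mathcal D[a_j^q]\varphi_j=\kappa_jN_j(N_j-1)\cdots(N_j-q+1)\big((1+N_j-q)^r-\varphi_j\big)\le-c_0r\psi_j+(2r)^{Cr}$$

for a constant $c_0>0$. Single-photon loss contributes a nonpositive operator, and $H_0$ contributes zero.

Every remaining term of $L\varphi_j$ shifts the occupation numbers by a bounded amount. Consider a monomial of $H_1$ or $K_m$, and let $N$ be the largest occupation among its modes. Its commutator with $\varphi_j$ has matrix entries at most $Cr(C'+N)^{r+q-3/2}$. The double commutator $\mathcal D[\xi_i]\varphi_j$ has entries at most $Cr^2(C'+N_j)^{r-1}$.

Bound these shifts by diagonal operators using $2|yz|\le|y|^2+|z|^2$, and apply (8) with small $\alpha$. This gives

$$L\varphi_j\le-c_0r\psi_j+\tfrac12c_0r\sum_lP_{jl}\psi_l+(2r)^{Cr},$$

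where $P$ is nonnegative with row sums at most one. The matrix $P$ can be chosen deterministic, because the controls are sums of single-mode terms.

Let $v$ be row $j$ of $\sum_{u\ge0}(\frac23P)^u$. Then $v_j\ge1$, $\sum_lv_l\le3$, and $vP\le\frac32v$. Since $\psi_l\ge\varphi_l$, the operator $\Phi=\sum_lv_l\varphi_l$ satisfies

$$L\Phi\le-\tfrac14c_0\Phi+3(2r)^{Cr}.$$

Taking expectations in (2) and applying Grönwall's inequality gives $\mathbb E\rho_t(\varphi_j)\le\mathbb E\rho_t(\Phi)\le(2r)^{Cr}$ for all $t$. ∎
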